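# Minimal faces of the copositive matrices generated by cop-irreducible graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A graph $G$ with $n$ vertices and stability number $\alpha$ generates the copositive matrix $Z_G=\alpha(I+A_G)-E$. Dickinson and de Zeeuw characterised the graphs, called cop-irreducible, for which this matrix is irreducible. They found by computer that nearly all such graphs with at most thirteen vertices give extreme matrices. We ask how far from extreme the matrix of a cop-irreducible graph can be, as measured by the dimension of its minimal face in the copositive cone. For $\alpha\in\{2,3\}$ it is always extreme. For fixed $\alpha\ge4$ and $n\to\infty$, the largest dimension is $(c_\alpha+o(1))n^2$, where $c_4=1/16$ and $c_\alpha=(\alpha-4)/(2\alpha-2)$ for $\alpha\ge5$. Uniformly for $2\le\alpha\le(n-1)/2$, the least codimension has order $\max\{n^2/\alpha,n\alpha\}$. We also find the dimension for all cop-irreducible antiwebs, and show that testing $Z_G$ for extremality is NP-hard even when $G$ is cop-irreducible.

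**MSC:** 05C35, 05C50, 15B48, 90C25.

**Keywords:** α-critical, Copositive, Extreme, Minimal face, Stability number.

## 1 Introduction

The copositive cone $\mathcal{COP}^n$ consists of the symmetric $n\times n$ matrices whose quadratic form is nonnegative on the nonnegative orthant. Its extreme rays have been classified for $n\le6$, see [1]. In every order, graphs supply matrices on its boundary: by the theorem of Motzkin and Straus [17], see also [8], the matrix
$$Z_G=\alpha(G)(I+A_G)-E$$
is copositive and has zeros. These zeros were described by Laurent and Vargas [16], and Baek and Vargas [4] recently gave explicit sum-of-squares certificates for $Z_G$.

Dickinson and de Zeeuw [9] determined when $Z_G$ is irreducible, meaning that no nonzero positive semidefinite or nonnegative matrix can be subtracted from it without losing copositivity. They called the corresponding graphs cop-irreducible. Up to vertex duplication there are 26,863 such graphs with at most 13 vertices, and their test for extremality failed only for the cycles of length 9, 11 and 13. This suggests that, for graphs, irreducibility comes close to forcing extremality.

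We examine this through the minimal face of $\mathcal{COP}^n$ containing $Z_G$, which has dimension one exactly when $Z_G$ generates an extreme ray. *How large can this face be when $G$ is cop-irreducible?*

Our main result, Theorem 2, answers this asymptotically for every fixed stability number $\alpha\geq 2$. The largest dimension is one for $\alpha\le3$, about $n^2/16$ for $\alpha=4$, and about $\bigl(1-\frac{3}{\alpha-1}\bigr)\frac{n^2}{2}$ for $\alpha\ge5$. If $\alpha$ may grow with $n$, then the least codimension is of order $n^{3/2}$, so the face can have almost the dimension of the whole cone.

Sections 2 and 3 reduce the question to one about edge weightings. They also prove that a cop-irreducible antiweb gives an extreme matrix exactly when its stability number is at most three, as was observed in [9] up to 27 vertices. The upper bounds are in Section 4. Section 5 gives a method for completing a graph to a cop-irreducible one while controlling the face. We use it for the lower bounds in Section 6 and for NP-hardness in Section 7.

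Apart from [9], the closest earlier work is that of Dickinson and Hildebrand [10], who describe the span of the minimal face of any copositive matrix by linear equations. For $\alpha=2$ the entries of $Z_G$ are $\pm1$, and this case is covered by the classical results in [12, 13]. Ideas borrowed from extremal graph theory are credited where they are used.

### Notation

We write $[m]=\{1,\dots,m\}$, and $\mathcal S^n$ for the symmetric matrices of order $n$. The identity matrix is $I$, the all-ones matrix is $E$ and the all-ones vector is $\mathbf 1$. The unit vectors are $\mathbf e_i$, and $\mathbf e_S=\sum_{i\in S}\mathbf e_i$. The principal submatrix of $X$ indexed by $S$ is $X[S]$. We abbreviate $S\cup\{u\}$ and $S\setminus\{u\}$ to $S+u$ and $S-u$.

## 2 Cop-irreducible graphs

All graphs are finite and simple. A graph $G$ has adjacency matrix $A_G$, complement $\overline G$ and stability number $\alpha(G)$.

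A graph is *α-critical* if deleting any edge increases its stability number. Equivalently, for every edge $uv$ there is a set $T$ such that $T+u$ and $T+v$ are maximum stable sets. Passing from $T+u$ to $T+v$ is called a *slide*. A graph is *α-covered* if every two nonadjacent vertices lie in a common maximum stable set. It is *cop-irreducible* if it is connected, α-critical and α-covered. We use three facts from [9].

- $Z_G$ is irreducible if and only if $G$ is cop-irreducible [9, Theorem 3].
- Duplicating a vertex, that is, adding an adjacent twin, preserves the stability number and cop-irreducibility [9, Lemma 10].
- For $2\le t\le n/2$, the antiweb $\overline W^n_t$ has vertex set $\mathbb Z_n$, with distinct vertices adjacent when their cyclic distance is less than $t$. It is cop-irreducible if and only if $n=(\alpha+1)t-1$ for an integer $\alpha$, which is then its stability number [9, Lemma 2].

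### Balanced weightings

Let $\mathcal D(G)$ be the space of symmetric matrices $Y$ which vanish on the diagonal and on the edges of $G$, and which satisfy
$$Y[S]\mathbf 1=\mathbf 0\quad\text{for every maximum stable set }S.$$
We regard $Y$ as a weighting of the edges of $\overline G$. If $T+u$ and $T+v$ are maximum stable sets, then comparing row sums gives
$$Y_{xu}=Y_{xv}\quad\text{for all }x\in T,\ Y\in\mathcal D(G).\tag{1}$$
Thus a slide leaves $Y[S]$ unchanged when the new vertex takes the position of the old one.

**Lemma 1.** *Let $\alpha,t\ge2$.*

1. *If $G$ is α-covered and $\alpha(G)\le3$, then $\mathcal D(G)=\{O\}$.*
2. *The line graph $G$ of $K_{2\alpha+1}$ is α-covered, with $\alpha(G)=\alpha$ and $\mathcal D(G)=\{O\}$.*
3. *If $n=(\alpha+1)t-1$, then $\dim\mathcal D(\overline W^n_t)=\lfloor\alpha/2\rfloor-1$.*
4. *Duplicating a vertex does not decrease $\dim\mathcal D(G)$.*

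*Proof.*

1. A symmetric matrix of order at most three with zero diagonal and zero row sums is zero.

2. Stable sets are matchings, and every matching extends to one of size $\alpha$. Let $xy$ and $xz$ be distinct edges disjoint from an edge $e$. Adding to $e$ a perfect matching of the other $2\alpha-4$ vertices gives a set $T$ for which (1) yields $Y_{e,xy}=Y_{e,xz}$. Hence row $e$ of $Y$ is constant on the edges disjoint from $e$, and the row sum condition makes this constant zero.

3. A maximum stable set has $\alpha$ cyclic gaps, each at least $t$, and their total excess over $t$ is $t-1$. Every nonadjacent pair has the form $u$, $v=u+rt+\rho$, with $1\le r<\alpha$ and $0\le\rho<t$. In any maximum stable set containing this pair, $v$ is the $r$th successor of $u$.

   If $\rho<t-1$, we can choose such a set with positive excess in the gap after $v$, or one with positive excess in the gap before $u$. By (1), $Y_{uv}=Y_{u,v+1}=Y_{u-1,v}$. Hence $Y_{uv}=y_r$ depends only on $r$. A matrix of this form belongs to $\mathcal D(\overline W^n_t)$ exactly when $y_r=y_{\alpha-r}$ for all $r$ and $\sum_r y_r=0$.

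4. Give the new vertex the same row and column of $Y$ as its twin. □

## 3 The minimal face

The linear span of the minimal face of $\mathcal{COP}^n$ containing $Z$ is
$$\mathcal L(Z)=\{X\in\mathcal S^n: Z\pm\varepsilon X\in\mathcal{COP}^n\text{ for some }\varepsilon>0\}.$$
Let $d(G)=\dim\mathcal L(Z_G)$. For $\alpha\ge2$ and $n\ge2\alpha+1$, let $f(n,\alpha)$ be the maximum of $d(G)$ over the cop-irreducible graphs with $n$ vertices and stability number $\alpha$. Such graphs exist, as we can duplicate vertices of the cycle of length $2\alpha+1$. Our main result is the following.

**Theorem 2.**

1. *We have $f(n,2)=1$ for $n\ge5$ and $f(n,3)=1$ for $n\ge7$.*
2. *For fixed $\alpha\ge4$ and $n\to\infty$ we have $f(n,\alpha)=(c_\alpha+o(1))n^2$, where*
$$c_4=\frac1{16},\qquad c_\alpha=\frac{\alpha-4}{2(\alpha-1)}\quad\text{for }\alpha\ge5.$$
3. *There is an absolute constant $C$ such that, for all $\alpha\ge2$ and $n\ge2\alpha+1$,*
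$$\tfrac12\max\{n^2/\alpha,\,n\alpha\}\ \le\ \binom{n+1}2-f(n,\alpha)\ \le\ C\max\{n^2/\alpha,\,n\alpha\}.$$

Statement 1 follows from Lemmas 1 and 3. Statement 2 follows from Lemmas 8, 9, 11 and 12, and statement 3 from Lemmas 5 and 13.

The next lemma can be derived from [10] and [9, Lemma 6]. We give a direct proof, whose second half is the argument of Motzkin and Straus.

**Lemma 3.** *If $G$ is connected and α-critical with $\alpha=\alpha(G)\ge2$, then $\mathcal L(Z_G)=\mathbb RZ_G\oplus\mathcal D(G)$. In particular, $d(G)=1+\dim\mathcal D(G)$.*

*Proof.* Suppose that both matrices $Z_G\pm\varepsilon X$ are copositive. A nonnegative vector $\mathbf x$ with $\mathbf x^\top Z_G\mathbf x=0$ minimises both of their quadratic forms on the orthant. Therefore $(X\mathbf x)_i=0$ whenever $x_i>0$.

Taking $\mathbf x=\mathbf e_S$ gives $X[S]\mathbf 1=\mathbf 0$ for each maximum stable set $S$. For an edge $uv$ with slide from $T+u$ to $T+v$, we may also take $\mathbf x=\mathbf e_{T+u}+\mathbf e_{T+v}$. As $\mathbf x-2\mathbf e_{T+u}=\mathbf e_v-\mathbf e_u$, row $u$ gives $X_{uv}=X_{uu}$. By connectedness, $X$ takes a single value on the diagonal and the edges. Subtracting a multiple of $Z_G$ therefore leaves an element of $\mathcal D(G)$.

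Conversely, let $X=Z_G+\varepsilon Y$ with $Y\in\mathcal D(G)$. For every edge $uv$, the quadratic form of $X$ is affine in the direction $\mathbf e_u-\mathbf e_v$. Hence a minimiser on the standard simplex with smallest possible support has a stable support $S$. If $|S|<\alpha$, then $Z_G[S]=\alpha I-E$ is positive definite. If $|S|=\alpha$, then it is positive semidefinite with kernel $\mathbb R\mathbf 1$, and $Y[S]\mathbf 1=\mathbf 0$. For small $|\varepsilon|$ all these matrices $X[S]$ are thus positive semidefinite, and $X$ is copositive.

The sum is direct because $Z_G$ has a nonzero diagonal. □

By Lemmas 1 and 3, $f(n,\alpha)$ is nondecreasing in $n$. These lemmas also explain the three exceptions found in [9], which are antiwebs with $t=2$.

**Corollary 4.** *A cop-irreducible antiweb $G$ with stability number $\alpha\ge2$ has $d(G)=\lfloor\alpha/2\rfloor$. Its matrix is extreme if and only if $\alpha\le3$.*

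## 4 Upper bounds on the dimension

In this section $G$ is cop-irreducible, with $n$ vertices and stability number $\alpha\ge2$, and $H=\overline G$. Thus $H$ contains no $K_{\alpha+1}$, and each of its edges lies in a $K_\alpha$. We use Turán's theorem in the form that a $K_{r+1}$-free graph on $n$ vertices has at most $(1-1/r)n^2/2$ edges.

**Lemma 5.** *We have $\binom{n+1}2-d(G)\ge\frac12\max\{n^2/\alpha,n\alpha\}$.*

*Proof.* The first bound follows from $d(G)\le1+|E(H)|\le1+(1-1/\alpha)n^2/2$.

For the second, the vectors $\mathbf e_S$ of the maximum stable sets span $\mathbb R^n$, as observed by Chvátal [7]. Indeed, their differences include $\mathbf e_u-\mathbf e_v$ for all edges $uv$ of $G$, and these span $\mathbf 1^\perp$. Choose a basis $\mathbf e_{S_1},\dots,\mathbf e_{S_n}$, and let $\mathcal M$ be the span of the $n\alpha$ linearly independent matrices $\mathbf e_i\mathbf e_{S_j}^\top$ with $i\in S_j$.

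Define $\sigma(N)=N+N^\top$ on $\mathcal M$. By Lemma 3, $\sigma(\mathcal M)$ is orthogonal to $\mathcal L(Z_G)$. Let $\Delta=\operatorname{diag}(1,\dots,n)$, so that $\Delta\mathcal M\subseteq\mathcal M$. Each $N\in\ker\sigma$ is skew-symmetric, and so $\sigma(\Delta N)$ has entries $(i-j)N_{ij}$. Thus $N\mapsto\sigma(\Delta N)$ is injective on $\ker\sigma$. It follows that
$$\dim\sigma(\mathcal M)\ge\dim\ker\sigma=n\alpha-\dim\sigma(\mathcal M).\qquad\square$$

For fixed $\alpha$, we first discard the weights which slides copy to many edges.

**Lemma 6.** *There is a spanning subgraph $F$ of $H$ with the following properties.*

1. *The elements of $\mathcal D(G)$ supported on $E(F)$ form a subspace of codimension at most $n^{3/2}$.*
2. *If $Q$ is an $\alpha$-clique of $H$ and $b\in Q$ has an $F$-neighbour in $Q$, then $Q-b$ has fewer than $\sqrt n$ common neighbours in $H$.*

*In particular, $F$ contains at most $n^{\alpha-1/2}$ copies of $K_\alpha$.*

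*Proof.* Start with $\mathcal W=\mathcal D(G)$. At each stage let $F$ consist of the edges on which $\mathcal W$ does not vanish identically. If property 2 fails for $Q$, $b$ and an $F$-neighbour $u$ of $b$, impose the equation $Y_{ub}=0$ on $\mathcal W$. By (1), $Y_{ub'}=Y_{ub}$ for every common neighbour $b'$ of $Q-b$. So this one equation removes at least $\sqrt n$ edges from $F$, and the process ends within $n^{3/2}$ steps. □

We next use the strong regularity lemma of Alon, Fischer, Krivelevich and Szegedy [2, Lemma 4.1]. For $\varepsilon$-regular pairs and the counting lemma, see [15]. We need the following matrix form.

> For every $\varepsilon>0$ and every $h:\mathbb N\to(0,1)$ there is an $M$ with the following property. Each graph $F$ on $n\ge M$ vertices has an equipartition into $k$ parts, with $1/\varepsilon\le k\le M$, in which all but at most $\varepsilon k^2$ pairs of parts are $\varepsilon$-regular, together with a decomposition $A_F=P+B+R$. Here the entry $p_{uv}$ of $P$ is the edge density between the parts containing $u$ and $v$, taken as zero if these coincide. Moreover, $\sum_{u,v}|B_{uv}|\le\varepsilon n^2$, and $|\mathbf x^\top R\mathbf y|\le h(k)n^2$ for all $\mathbf x,\mathbf y\in[-1,1]^n$.

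To obtain this form, apply the cited lemma with suitably smaller parameters. Between distinct parts take $P+B$ to be the density matrix of its finer partition, and within a part take $B=A_F$. We write $V_b$ for the part containing $b$, and $N(u)$ for the open neighbourhood of $u$ in $F$.

**Lemma 7.** *Fix $\alpha\ge4$ and $0<\eta<1$, and let $n$ be sufficiently large. Let $F$ be a graph on $n$ vertices with at most $n^{\alpha-1/2}$ copies of $K_\alpha$. Then there are a partition as above and a $K_\alpha$-free subgraph $F'$, obtained by deleting at most $\eta n^2$ edges, such that:*

1. *$\sum_{uv\in E(F')}1/p_{uv}\le\frac{\alpha-2}{\alpha-1}\cdot\frac{n^2}2$;*
2. *if $ub\in E(F')$, and $U$ is either $V_b$ or $N(c)\cap V_b$ for a common $F'$-neighbour $c$ of $u$ and $b$, then*
$$|U|\ge\sqrt n/\eta\qquad\text{and}\qquad|N(u)\cap U|\ge(p_{ub}-\eta)|U|.$$

*Proof.* Take $\varepsilon$ sufficiently small in terms of $\alpha$ and $\eta$, and take $h(k)=\varepsilon^2/k^2$. Delete an edge if, for some ordering $(u,b)$ of its ends, one of the following holds:

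- (a) $p_{ub}<\eta/2$, or $(V_u,V_b)$ is not $\varepsilon$-regular;
- (b) $|N(u)\cap V_b|<(p_{ub}-\varepsilon)|V_b|$;
- (c) $\sum_{z\in V_b}|B_{uz}|>\sqrt\varepsilon\,|V_b|$;
- (d) $\bigl|\sum_{z\in N(b)\cap V}R_{uz}\bigr|>\varepsilon|V|$ for some part $V$.

Rule (a) deletes at most $(\eta/4+O(\varepsilon))n^2$ edges. Rule (b) deletes at most $\varepsilon n^2$ more, by regularity, and rule (c) at most $\sqrt\varepsilon n^2$, by Markov's inequality. For fixed $b$ and $V$, the left side of (d) has sum at most $h(k)n^2$ over $u$. As $|V|\ge n/(2k)$, rule (d) deletes at most $2k^2h(k)n^2/\varepsilon=2\varepsilon n^2$ edges. The total is at most $\eta n^2$.

Join two vertices whenever their parts form an $\varepsilon$-regular pair of density at least $\eta/2$. This graph contains $F'$. It is $K_\alpha$-free, since otherwise the counting lemma would give $\Omega(n^\alpha)$ copies of $K_\alpha$ in $F$. The sum in statement 1 is at most its number of edges, so that statement follows from Turán's theorem.

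In statement 2, rules (a) and (b) give $|U|\ge\eta|V_b|/4$, which exceeds $\sqrt n/\eta$ for large $n$. For $U=V_b$ the last inequality follows from (b). Otherwise, rule (c) for $(u,b)$ and rule (d) for $(u,c)$ give
$$|N(u)\cap U|\ge p_{ub}|U|-(\sqrt\varepsilon+\varepsilon)|V_b|\ge(p_{ub}-\eta)|U|.\qquad\square$$

For the next two lemmas, fix $\eta$, take $F$ from Lemma 6 and $F'$ from Lemma 7. Let $\mathcal W$ be the space of elements of $\mathcal D(G)$ supported on $E(F')$. Then
$$d(G)\le1+n^{3/2}+\eta n^2+\dim\mathcal W.\tag{2}$$

**Lemma 8.** *We have $f(n,4)\le(1/16+o(1))n^2$.*

*Proof.* On a 4-clique $Q$ of $H$, the row sum conditions say that opposite edges have equal weights, and that the weights of the three perfect matchings sum to zero. Some edge of $Q$ is missing from $F'$. Hence every $Y\in\mathcal W$ vanishes on this edge and its opposite, and takes values $y,-y,y,-y$ around the remaining 4-cycle. Call the cycle *active* if $y\ne0$ for some $Y\in\mathcal W$. An active cycle lies in $F'$.

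Choose a maximal edge-disjoint collection of active cycles, say $r$ of them. A matrix in $\mathcal W$ which vanishes on these vanishes on every active cycle, and so is zero. Thus $\dim\mathcal W\le r$.

Let $\delta_v$ be the degree of $v$ in the union of the chosen cycles, and let $Q$ be the vertex set of one of them. No vertex has four $H$-neighbours in $Q$. By Lemma 6, fewer than $4\sqrt n$ vertices have three. Hence $\sum_{v\in Q}\delta_v\le2n+4\sqrt n$. Each vertex $v$ lies on $\delta_v/2$ chosen cycles, so summing over the cycles gives
$$r(2n+4\sqrt n)\ge\frac12\sum_v\delta_v^2\ge\frac{(8r)^2}{2n}.$$
Therefore $r\le n^2/16+n^{3/2}/8$. As $\eta$ in (2) is arbitrary, the result follows. □

**Lemma 9.** *For fixed $\alpha\ge5$ we have $f(n,\alpha)\le(c_\alpha+o(1))n^2$.*

*Proof.* List the $\alpha$-cliques of $H$ as $Q_1,Q_2,\dots$, and assign each edge of $F'$ to the first one containing it. A *piece* is a connected component of the graph formed by the edges assigned to one clique.

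Suppose that $Y\in\mathcal W$ vanishes on the edges assigned to $Q_1,\dots,Q_{j-1}$. Then its weights on the edges assigned to $Q_j$ sum to zero at each vertex. Consequently
$$\dim\mathcal W\le\sum_{\text{pieces}}(m-\rho),$$
where $m$ is the number of edges of the piece and $\rho$ is the rank of its unsigned incidence matrix. For a piece with $v$ vertices, $\rho=v-1$ if it is bipartite and $\rho=v$ otherwise.

For a piece, let $x=\sum_e(1-p_e)$, summed over its edges. We claim that
$$2m-(\alpha-2)\rho\le(\alpha-4)x+O(\eta),\tag{3}$$
where the implied constant depends only on $\alpha$.

If the piece is bipartite, then $2m\le2\lfloor v^2/4\rfloor\le\max\{3,v-2\}(v-1)\le(\alpha-2)\rho$, and (3) holds.

Suppose it is not bipartite. Call a vertex *full* if its degree in the piece is $\alpha-1$, and let $s$ be the number of full vertices. The left side of (3) is at most $s$, so we may assume $s\ge1$. The piece then spans its clique $Q$.

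Let $b$ be full. By Lemma 6, the sets $V_b\setminus N(u)$ with $u\in Q-b$ cover all but at most $\sqrt n$ vertices of $V_b$. Lemma 7 with $U=V_b$ gives
$$\sum_{u\in Q-b}(1-p_{ub})\ge1-\alpha\eta.$$
Thus $x\ge\max\{1,s/2\}-O(\eta)$. This proves (3) for $\alpha\ge6$. For $\alpha=5$ the left side of (3) is $2m-15$, so it also settles the case $m\le8$.

As $F'$ is $K_\alpha$-free, the only remaining case is $\alpha=5$ with the piece equal to $K_5$ minus an edge $aa'$. Let $(b,c,c')$ be any ordering of its three full vertices. The same covering argument, with $U=N(c)\cap V_b$, gives
$$(1-p_{ab})+(1-p_{a'b})+(1-p_{c'b})\ge1-4\eta.$$
Summing over the six orderings counts every edge twice. Hence $x\ge3-12\eta$, while $2m-15=3$. This proves (3).

Rearranging (3) and using $2-p\le1/p$, we obtain
$$m-\rho\le\frac{\alpha-4}{\alpha-2}(m+x)+O(\eta)\le\frac{\alpha-4}{\alpha-2}\sum_e\frac1{p_e}+O(\eta).$$
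There are fewer than $n^2$ pieces, so Lemma 7 gives $\dim\mathcal W\le(c_\alpha+O(\eta))n^2$. The result follows from (2). □

## 5 Completing a graph to a cop-irreducible graph

For the lower bounds we need to make all edges of a graph critical without imposing new equations on its weightings. The construction below was suggested by one for maximal $K_{r+1}$-free graphs in [5, Remark 7], which is attributed there to a discussion with Alon and Łuczak.

A *test* for a graph $G_0$ is a family $\mathcal F$ of subsets of $V(G_0)$ such that:

- $\emptyset\in\mathcal F$, and the complement of every member is a union of members;
- every edge of $G_0$ is contained in a member.

A test *rejects* a set if none of its members contains that set.

**Theorem 10.** *Let $G_0$ be α-covered with stability number $\alpha\ge2$. Let $\mathcal F_1,\dots,\mathcal F_{\alpha-1}$ be tests for $G_0$, such that every stable set $C$ with $|C|\ge2$ is rejected by at least $\min\{|C|,\alpha-1\}$ of them. Then $G_0$ is an induced subgraph of a cop-irreducible graph $G$ with*
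$$\alpha(G)=\alpha,\qquad|V(G)|=|V(G_0)|+2\sum_i|\mathcal F_i|,\qquad d(G)=1+\dim\mathcal D(G_0).$$

The rejection condition holds automatically if we use $\alpha-1$ copies of a test whose members are cliques.

*Proof.* For each $i\in[\alpha-1]$ and $J\in\mathcal F_i$, add two new vertices $a_{i,J}$ and $b_{i,J}$, with *level* $i$ and *label* $J$. Add exactly the following edges:

- all the $a$-vertices form a clique;
- the $b$-vertices of each level form a clique;
- $a_{i,J}$ is adjacent to $b_{i,J'}$ when $J\cap J'\ne\emptyset$;
- an old vertex $x$ is adjacent to every new vertex whose label does not contain $x$.

Each test covers $V(G_0)$, because this is the complement of $\emptyset$. For each old vertex $x$ we can thus fix a $b$-vertex $b_i(x)$ of level $i$ whose label contains $x$. The graph $G$ is connected, since all old vertices are adjacent to all vertices with empty label. We check the other properties in four steps.

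1. *Stability number.* Let $S$ be a stable set containing a new vertex, and let $C=S\cap V(G_0)$. If $C=\emptyset$, then $|S|\le\alpha$, as the new vertices are covered by $\alpha$ cliques. Otherwise all labels occurring in $S$ contain $C$. So $S$ has at most one vertex of each level, and none of a level whose test rejects $C$. This gives $|S|\le\alpha$ if $|C|=1$, and $|S|\le\alpha-1$ if $|C|\ge2$. Hence $\alpha(G)=\alpha$, and a maximum stable set containing a new vertex has at most one old vertex.

2. *α-covered.* A nonadjacent pair of old vertices lies in a maximum stable set of $G_0$. A nonadjacent pair consisting of an old vertex $x$ and a vertex of level $i$ is completed by the vertices $b_j(x)$ with $j\ne i$. A nonadjacent pair of new vertices is completed by vertices with empty label.

3. *α-critical.* For each edge we give a set $T$ of size $\alpha-1$ which forms a stable set with either end. Put $T_i(x)=\{b_j(x):j\ne i\}$. If $x\notin J\in\mathcal F_i$, let $J^*\in\mathcal F_i$ contain $x$ and be disjoint from $J$.

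| Edge | $T$ |
|---|---|
| $xy\in E(G_0)$ | one $b$-vertex of each level, with label containing $x$ and $y$ |
| $xa_{i,J}$ | $T_i(x)+b_{i,J^*}$ |
| $xb_{i,J}$ | $T_i(x)+a_{i,J^*}$ |
| $a_{i,J}b_{i,J'}$ | $T_i(x)+x$, where $x\in J\cap J'$ |
| two $a$-vertices | $\{b_{j,\emptyset}:j\in[\alpha-1]\}$ |
| two $b$-vertices of level $i$ | $\{b_{j,\emptyset}:j\ne i\}+a_{i,\emptyset}$ |

4. *Weightings.* By step 1, extending an element of $\mathcal D(G_0)$ by zeros gives an element of $\mathcal D(G)$. Conversely, let $Y\in\mathcal D(G)$.

   Every maximum stable set containing a new vertex can be moved by slides to $\{a_{1,\emptyset},b_{1,\emptyset},\dots,b_{\alpha-1,\emptyset}\}$. If it has an old vertex $x$, first replace its $a$-vertex, if any, by the $b$-vertex of the same level and label, and then replace $x$ by $a_{1,\emptyset}$. If it has no old vertex, replace its $a$-vertex by $a_{1,\emptyset}$. In both cases, finish by replacing the $b$-vertices one at a time.

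   Now fix an old vertex $x$, let $S_x=\{x,b_1(x),\dots,b_{\alpha-1}(x)\}$, and write $b_i(x)=b_{i,J}$. Keeping $T_i(x)$ fixed, we have the slides
$$(x,b_{i,J})\to(x,a_{i,J})\to(b_{i,\emptyset},a_{i,J})\to(b_{i,\emptyset},a_{i,\emptyset})\to(b_{i,J},a_{i,\emptyset})\to(b_{i,J},x).$$
   By (1), $Y[S_x]$ is invariant under exchanging $x$ and $b_i(x)$. These exchanges generate all permutations of $S_x$. So the off-diagonal entries of $Y[S_x]$ are equal, and hence zero. Using (1) again, $Y$ vanishes on every maximum stable set containing a new vertex. By step 2, $Y$ is therefore an element of $\mathcal D(G_0)$ extended by zeros.

Lemma 3 now gives the value of $d(G)$. □

## 6 Graphs with large faces

Since $f(n,\alpha)$ is nondecreasing in $n$, it is enough to construct graphs with at most $n$ vertices. The first construction uses the logarithmic clique cover of the complement of a perfect matching, see [11].

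**Lemma 11.** *We have $f(n,4)\ge n^2/16-O(n\log n)$.*

*Proof.* Let $G_0$ have vertices $(s,i,\epsilon)\in[2]\times[m]\times\{0,1\}$, two being adjacent when they have the same $s$ and different $i$. A maximum stable set consists of both vertices $(1,i,\cdot)$ and both vertices $(2,j,\cdot)$, for some $i$ and $j$. So $G_0$ is α-covered with stability number four.

For any real numbers $y_{ij}$, give the pair $(1,i,\epsilon),(2,j,\epsilon')$ the weight $(-1)^{\epsilon+\epsilon'}y_{ij}$, and give all other pairs weight zero. This shows that $\dim\mathcal D(G_0)\ge m^2$.

Consider the functions $g:[m]\to\{0,1\}$ for which $g$ or $1-g$ is either zero or a fixed binary digit of the argument. The cliques $\{(s,i,g(i)):i\in[m]\}$, together with $\emptyset$, form a test of size $O(\log m)$. Theorem 10 gives a cop-irreducible graph $G$ with $4m+O(\log m)$ vertices and $d(G)>m^2$. □

For $\alpha\ge5$ we pack a complete $(\alpha-1)$-partite graph almost perfectly with cliques. A few extra vertices, called tags, then extend only these cliques to size $\alpha$. The use of arithmetic progressions and convexity goes back to Behrend [6] and to Ruzsa and Szemerédi [18]. Keeping such a graph nearly complete by a concentration argument is an idea of Alon, Moitra and Sudakov [3].

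**Lemma 12.** *For fixed $\alpha\ge5$ we have $f(n,\alpha)\ge(c_\alpha-o(1))n^2$.*

*Proof.* Let $k=\alpha-1$ and fix a prime $p>3^k$. Let $\ell$ be large, and let $q\le p(\ell+1)$ be a positive integer with $q\equiv1\pmod{k!}$. Put $\Lambda=\mathbb Z_p^\ell\times\mathbb Z_q$. For $x\in\Lambda$, let $\bar x\in\mathbb Z^\ell$ be the representative of its first component with entries in $(-p/2,p/2)$.

*Lines.* The *points* are the elements of $[k]\times\Lambda$, and the sets $V_j=\{j\}\times\Lambda$ are the *columns*. A *line* is a set $\{(j,x_j):j\in[k]\}$, where $x_1,\dots,x_k$ is an arithmetic progression in $\Lambda$. There are $|\Lambda|^2$ lines, and two points in different columns lie on exactly one.

Call a line *good* if $|\bar x_i^\top\bar x_j|\le\ell^{2/3}$ for all $i\ne j$. For a random line, $\bar x_i$ and $\bar x_j$ are independent and uniform, so their inner product has mean zero and variance $O(\ell)$. By Chebyshev's inequality, $(1-o(1))|\Lambda|^2$ lines are good.

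*Tags.* Only $p^{o(\ell)}$ vectors in $\mathbb Z_p^\ell$ have between $1$ and $20\ell^{2/3}$ nonzero entries. By choosing a random linear map, we find one from $\mathbb Z_p^\ell$ to $\mathbb Z_p^r$, with $r=o(\ell)$, whose kernel contains none of them. Let $\varphi:\Lambda\to\mathbb Z_p^r\times\mathbb Z_q$ be the product of this map with the identity. The *tag* of a good line is the following list, where $1<i<k$ and $j\in[k]$:

- the vectors $\sigma_i=\bar x_{i-1}-2\bar x_i+\bar x_{i+1}\in\{-p,0,p\}^\ell$;
- the integers $\|\bar x_j\|^2$ and $\sigma_i^\top\bar x_j$;
- the values $\varphi(x_j)$.

The number of tags is at most $3^{k\ell}p^{o(\ell)}$, which is at most $p^\ell$ for large $\ell$.

*The graph.* The vertices of $G_0$ are the points and the tags. Two vertices are nonadjacent exactly when both belong to a set consisting of a good line and its tag. Each column is a clique, and so is the set of tags. Thus $G_0$ is α-covered with stability number $k+1=\alpha$.

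Consider a maximum stable set, with points $(j,y_j)$ and tag $\tau$. Let $(x_j)$ be a good line with tag $\tau$. Each point $(j,y_j)$ lies on some good line with this tag, so
$$\|\bar y_j\|^2=\|\bar x_j\|^2,\qquad\sigma_i^\top\bar y_j=\sigma_i^\top\bar x_j,\qquad\varphi(y_j)=\varphi(x_j).$$
Also $|\bar y_i^\top\bar y_j|\le\ell^{2/3}$ for $i\ne j$. Expand $\|\bar y_{i-1}-2\bar y_i+\bar y_{i+1}-\sigma_i\|^2$ and compare it with the same expression for the $x_j$, which is zero. Only three inner products can differ, and their coefficients are $-4,-4,2$. The expression is therefore at most $20\ell^{2/3}$.

It follows that the first component of $z=y_{i-1}-2y_i+y_{i+1}$ has at most $20\ell^{2/3}$ nonzero entries. Since $\varphi(z)=0$, we get $z=0$. Hence the points of every maximum stable set form a good line.

We may therefore give weight zero to all pairs containing a tag, and choose independently on each good line any weighting with zero row sums. This gives
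$$\dim\mathcal D(G_0)\ge(1-o(1))\,\frac{k(k-3)}2\,|\Lambda|^2.\tag{4}$$

*Completion.* A *cell* is either a single tag or a set $\{j\}\times\{x\}\times\mathbb Z_q$. Goodness depends only on first components. So all vertices of a cell $C$ have the same set $N_j(C)$ of neighbours in any column $V_j$ not containing $C$. Take $\emptyset$, the cells, the columns, the set of tags, and all sets $C\cup N_j(C)$ and $V_j\setminus N_j(C)$. These $O(p^\ell)$ cliques form a test. Theorem 10 yields a graph with at most $(kq+C_1)p^\ell$ vertices, where $C_1$ depends only on $\alpha$.

Given $n$, choose $\ell$ maximal with $\ell p^\ell\le n$. Then choose $q\equiv1\pmod{k!}$ maximal with $(kq+C_1)p^\ell\le n$. We have $q\le p(\ell+1)$ and $k|\Lambda|=(1-o(1))n$. The right side of (4) is then $(c_\alpha-o(1))n^2$. □

When $\alpha$ grows we need a more economical system of tags. Ours comes from the standard product construction for covering arrays.

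**Lemma 13.** *Uniformly for $\alpha\ge2$ and $n\ge2\alpha+1$, we have $\binom{n+1}2-f(n,\alpha)=O(n\mu)$, where $\mu=\max\{n/\alpha,\alpha\}$.*

*Proof.* Choose a prime $w$ with $16\mu\le w^2\le64\mu$. Suppose that $k$ is an integer with $2\le k\le\alpha/16$, and choose $K\subseteq\mathbb Z_w^2$ of size $k$.

*The graph.* Take points $(c,u)\in K\times\mathbb Z_w^2$, grouped into columns according to $c$. Take tags $(s,j,a,b)\in[2]^2\times\mathbb Z_w^2$, grouped into two classes according to $s$. Let $G_1$ be the graph in which each column and each class is a clique, a tag $(s,j,a,b)$ is adjacent to a point $(c,u)$ when $u_s\ne ac_j+b$, and there are no other edges.

Choosing one tag from each class leaves exactly one compatible point in each column. Thus $\alpha(G_1)=k+2$, and there are $4w^4$ maximum stable sets. Every nonadjacent pair containing a tag lies in one of these. For points in columns $c\ne c'$, choose $j$ with $c_j\ne c'_j$, and solve for $(a,b)$ for each $s$. So $G_1$ is α-covered.

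Add a set $Z=\{z_1,\dots,z_{\alpha-k-2}\}$ of isolated vertices to obtain an α-covered graph $G_0$ with stability number $\alpha$. For weightings supported on pairs of points there are $\binom k2w^4$ unknowns, and $k$ equations per maximum stable set. Writing $m=kw^2$, we get
$$\dim\mathcal D(G_0)\ge\tfrac12m^2-\tfrac92mw^2.\tag{5}$$

*The tests.* Let $X,X'$ be disjoint subsets of $V(G_1)$, and let $R$ be the set of remaining vertices. Suppose that $X\cup X'$ is coloured with $r$ colours, so that $x\in X$ and $x'\in X'$ are nonadjacent whenever they have the same colour. Write $X_\lambda$ and $X'_\lambda$ for the colour classes. The sets
$$\emptyset,\quad R,\quad R\cup X,\quad R\cup X',\quad X_\lambda,\quad X'_\lambda,\quad R\cup X_\lambda\cup(X'\setminus X'_\lambda)$$
form a test for $G_1$ of size at most $3r+4$. It rejects every set containing such a pair $x,x'$. We use the following tests of this kind.

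1. For each column, $X$ is that column and $X'$ consists of all other points, with one colour.
2. $X$ and $X'$ are the two classes of tags, with one colour.
3. For each $s,j\in[2]$ and $\gamma\in\{c_j:c\in K\}$, the set $X$ consists of the tags $(s,j,a,b)$, coloured by $a\gamma+b$. The set $X'$ consists of the points with $c_j=\gamma$, coloured by $u_s$.

Take three copies of each test of kinds 2 and 3. This gives at most $13k+3\le\alpha-1$ tests, of total size $O(w^2)$. A stable set with at least two points is rejected by one test of kind 1 for each of its points. A stable set containing a tag and another vertex is rejected by at least three tests of kinds 2 and 3. As a stable set has at most two tags, every stable set $C$ of $G_1$ with $|C|\ge2$ is rejected at least $|C|$ times.

Add copies of $\{\emptyset,V(G_1)\}$ until there are $\alpha-1$ tests. To the $i$th test add the members $\{z_i\}$ and $Z-z_i$ if $i\le|Z|$, and the member $Z$ otherwise. These are now tests for $G_0$. A set $C\subseteq Z$ with $|C|\ge2$ is rejected $|C|$ times, and a set meeting both $Z$ and $V(G_1)$ is rejected by every test. Theorem 10 applies and gives a graph with at most $m+C_0\mu$ vertices, for an absolute constant $C_0$.

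*Choice of $k$.* Let $k=\lfloor(n-C_0\mu)/w^2\rfloor$, so that $k\le n/(16\mu)\le\alpha/16$. If $k<2$, then $n=O(\mu)$ and the lemma is immediate. Otherwise $m=n-O(\mu)$, and (5) gives $f(n,\alpha)\ge n^2/2-O(n\mu)$. □

This completes the proof of Theorem 2.

## 7 Testing for extremality

Theorem 10 also shows that knowing a graph to be cop-irreducible does not make extremality easy to decide.

**Theorem 14.** *It is NP-hard to decide whether a given matrix $Z_G$ is extreme, even under the promise that $G$ is cop-irreducible and $d(G)\le2$. Here the stability number is part of the input and is not bounded.*

*Proof.* It is NP-hard to decide whether a graph $F$, given with a proper $k$-colouring for some $k\ge2$, contains $K_k$. This follows from the reduction of satisfiability to the clique problem in [14]. Let $\alpha=k+2$.

Join both ends of a new edge $uv$ to all vertices of $F$. Add $k$ further vertices forming an $\alpha$-clique $Q$ with $u$ and $v$, and fix a 4-cycle $C$ in $Q$ through the edge $uv$. For each edge of the resulting graph outside $C$, take a new copy of the complement of the line graph of $K_{2\alpha+1}$, and identify one of its edges with that edge. Call the result $H_0$. It has clique number $\alpha$, and each edge lies in an $\alpha$-clique. So $G_0=\overline{H_0}$ is α-covered.

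By Lemma 1, every $Y\in\mathcal D(G_0)$ vanishes outside $C$. The equations for $Q$ say that its weights around $C$ are $y,-y,y,-y$. If $F$ has a $k$-clique, then adding $u$ and $v$ gives an $\alpha$-clique whose row $u$ forces $y=0$. Otherwise $Q$ is the only $\alpha$-clique containing an edge of $C$, and $y$ is free.

Apply Theorem 10 with copies of the test consisting of $\emptyset$, the singletons and the edges of $G_0$. In polynomial time we obtain a cop-irreducible graph $G$ and its matrix $Z_G$. We have $d(G)=1$ if $F$ contains $K_k$, and $d(G)=2$ otherwise. □

## 8 Conclusion

For stability numbers two and three, irreducibility of $Z_G$ implies extremality. For every larger fixed stability number the minimal face can have quadratic dimension, and we have determined the leading coefficient of the largest dimension. Minimising the bounds in statement 3 of Theorem 2 over $\alpha$ shows that the least codimension among all cop-irreducible graphs on $n$ vertices is $\Theta(n^{3/2})$.

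These results concern the worst case. They leave open whether the proportion of cop-irreducible graphs on $n$ vertices which give extreme matrices tends to one, as the data in [9] might suggest. It would also be interesting to know whether $f(n,4)\le n^2/16+O(n)$, since our use of regularity gives only a very weak error term.

## References

[1] A. Afonin, R. Hildebrand and P.J.C. Dickinson. The extreme rays of the 6×6 copositive cone. *Journal of Global Optimization*, 79:153–190, 2021.

[2] N. Alon, E. Fischer, M. Krivelevich and M. Szegedy. Efficient testing of large graphs. *Combinatorica*, 20:451–476, 2000.

[3] N. Alon, A. Moitra and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. *Journal of the European Mathematical Society*, 15:1575–1596, 2013.

[4] J. Baek and L.F. Vargas. Sum-of-squares certificates for copositive matrices via recursive identities: the de Klerk–Pasechnik conjecture and Hoffman–Pereira matrices. arXiv:2609.01010, 2026.

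[5] J. Balogh and Š. Petříčková. The number of the maximal triangle-free graphs. arXiv:1409.8123, 2014.

[6] F.A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32:331–332, 1946.

[7] V. Chvátal. On certain polytopes associated with graphs. *Journal of Combinatorial Theory, Series B*, 18:138–154, 1975.

[8] E. de Klerk and D.V. Pasechnik. Approximation of the stability number of a graph via copositive programming. *SIAM Journal on Optimization*, 12:875–892, 2002.

[9] P.J.C. Dickinson and R. de Zeeuw. Generating irreducible copositive matrices using the stable set problem. *Optimization Online*, version of 27 January 2019.

[10] P.J.C. Dickinson and R. Hildebrand. Considering copositivity locally. *Journal of Mathematical Analysis and Applications*, 437:1184–1195, 2016.

[11] D.A. Gregory and N.J. Pullman. On a clique covering problem of Orlin. *Discrete Mathematics*, 41:97–99, 1982.

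[12] E. Haynsworth and A.J. Hoffman. Two remarks on copositive matrices. *Linear Algebra and its Applications*, 2:387–392, 1969.

[13] A.J. Hoffman and F. Pereira. On copositive matrices with −1, 0, 1 entries. *Journal of Combinatorial Theory, Series A*, 14:302–309, 1973.

[14] R.M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

[15] J. Komlós and M. Simonovits. Szemerédi's regularity lemma and its applications in graph theory. In *Combinatorics, Paul Erdős is Eighty*, volume 2, pages 295–352. János Bolyai Mathematical Society, 1996.

[16] M. Laurent and L.F. Vargas. Finite convergence of sum-of-squares hierarchies for the stability number of a graph. *SIAM Journal on Optimization*, 32:491–518, 2022.

[17] T.S. Motzkin and E.G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540, 1965.

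[18] I.Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. In *Combinatorics (Keszthely, 1976)*, volume II, pages 939–945. North-Holland, 1978.
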